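# SECOND-ORDER EXPANSIONS OF MOREAU ENVELOPES: A DIRECT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a proper, lower semicontinuous function on $\mathbb R^n$ that is prox-regular, with constant $r$, at a global minimizer for the subgradient $0$, and let $0<\lambda<1/r$. Poliquin and Rockafellar showed that twice epi-differentiability of $f$ there is equivalent to the existence of a second-order expansion of the Moreau envelope $e_\lambda$, and to five further properties of $e_\lambda$, its gradient and the proximal mapping. A short proof of this theorem and its accompanying formulas is given from the definitions. All seven properties are shown to say that one precompact family of smooth functions has a single cluster point. The argument uses the Arzelà–Ascoli theorem and one explicit maximization. It keeps $\lambda$ fixed and needs neither Attouch's theorem nor any convergence theory for the subgradients of $f$.

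**Keywords.** Prox-regularity, Moreau envelopes, proximal mappings, proximal hulls, second-order epi-derivatives, proto-derivatives, epi-convergence.

2020 *Mathematics Subject Classification.* Primary 49J52, 49J53; Secondary 90C30

## 1. Introduction

Suppose that a proper, lower semicontinuous (l.s.c.) function $f:\mathbb R^n\to(-\infty,\infty]$ is to be minimized, its infinite values accounting for constraints, and let $\bar x\in\operatorname{argmin}f$. One way around the nonsmoothness of $f$ is to work, for some $\lambda>0$, with the *Moreau envelope* and *proximal mapping*

$$e_\lambda(z):=\min_x\Big\{f(x)+\frac1{2\lambda}|z-x|^2\Big\},\qquad P_\lambda(z):=\operatorname*{argmin}_x\Big\{f(x)+\frac1{2\lambda}|z-x|^2\Big\}.\tag{1.1}$$

Second-order methods then call for an approximation of $e_\lambda$ at $\bar x$ of the following kind.

**Definition 1.1.** (a) *A function $g$, differentiable at $\bar x$ with gradient $\bar v$, has a second-order expansion there if the quotients*

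$$\xi\mapsto\big[g(\bar x+t\xi)-g(\bar x)-t\langle\bar v,\xi\rangle\big]\big/\tfrac12t^2\tag{1.2}$$

*converge as $t\searrow0$, uniformly on bounded sets, to a finite, continuous function.*

(b) *A mapping $G$, single-valued near $\bar x$ with $G(\bar x)=\bar v$, has a first-order expansion there if the quotients*

$$\xi\mapsto\big[G(\bar x+t\xi)-\bar v\big]\big/t\tag{1.3}$$

*converge in the same manner to a continuous mapping.*

Poliquin and Rockafellar [10](Thm. 3.5) determined when such expansions exist. If $f$ is prox-regular at $\bar x$ for $0$ with constant $r$, and $\lambda<1/r$, then $e_\lambda$ has a second-order expansion at $\bar x$ exactly when $f$ is twice epi-differentiable at $\bar x$ for $0$. Their theorem lists seven equivalent properties and identifies the second-order term. Our purpose is to prove all of it by elementary means.

The proof in [10] is assembled from the theory in [9]: Theorems 4.4, 4.6 and 5.2 there give the regularity of $e_\lambda$, and Theorems 6.1 and 6.7 and Corollary 6.6 give the equivalences. The treatment of Rockafellar and Wets [11](13.37, 13.40, 13.45) likewise passes through the proto-differentiability of $\partial f$. It rests on Attouch's theorem [11](12.35) and on the characterization of epi-convergence by convergence of envelopes for all small $\lambda$ [11](7.37). Recent applications, such as [3] and [8], draw on that treatment. For refinements see Khanh, Mordukhovich, Phat and Viet [6], who keep track of the admissible $\lambda$ at general subgradient pairs, and Guan and So [4], who compute second subderivatives of envelopes of weakly convex functions at stationary points.

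We proceed differently. The second-order quotients of $e_\lambda$ have equi-Lipschitz gradients, so they have cluster points, and these are differentiable. The main step, in Section 3, shows that this differentiability forces the corresponding quotients of $f$ to epi-converge to an explicit limit. No implications among the seven properties then have to be argued separately: in Section 4, each is seen to mean that the cluster point is unique. The link with the proto-derivative of $\partial f$ at $\bar x$, formerly an ingredient, comes out as a corollary.

Several of the ideas have a history. The estimates in Section 2 and the fact that rescaling commutes with taking envelopes are standard, cf. [9], [11]. The formula for the limit is that of the proximal hull [11](1.44), a deconvolution of the kind used by Hiriart-Urruty and Plazanet [5]. Our maximization is the one that defines the double envelope of Lasry and Lions [7]. For a single function, Wang [12] showed that a single-valued proximal mapping forces convexity up to a quadratic; see also [1]. Lemma 3.1 can be viewed as a counterpart for sequences, and its plan, to treat exposed points first and reach the others through smoothness of the dual function, is familiar from the Gärtner–Ellis theorem [2](Section 2.3). None of these results is assumed below.

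## 2. Prox-Regularity and Envelope Estimates

We write $\partial g$ for the limiting proximal subgradient mapping of a function $g$. Only three elementary rules will be used: $0\in\partial g(x)$ at a minimizer $x$; adding a quadratic function to $g$ adds its gradient to $\partial g$; and for convex $g$, the condition $0\in\partial g(x)$ is also sufficient for a minimum.

A sequence of sets converges when its inner limit (the limits of sequences of points chosen from the sets) equals its outer limit (the cluster points of such sequences). The inner limit is always closed. *Epi-convergence* and *graph-convergence* refer to convergence of epigraphs and graphs, and convergence as $t\searrow0$ means convergence to one limit along every sequence $t_k\searrow 0$. If $\varphi_k\to\varphi$ uniformly on bounded sets with $\varphi$ continuous, then $\varphi_k(x_k)\to\varphi(x)$ whenever $x_k\to x$. Hence $\varphi_k$ graph-converges to $\varphi$, and in the real-valued case also epi-converges to $\varphi$.

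A function $g$ is *twice epi-differentiable* at $\bar x$ for $\bar v\in\partial g(\bar x)$ if the quotients (1.2) epi-converge to a proper function, denoted by $g''_{\bar x,\bar v}$. A possibly set-valued mapping $G$ is *proto-differentiable* at $\bar x$ for $\bar v\in G(\bar x)$ if the quotients (1.3) graph-converge; the limit is denoted by $G'_{\bar x,\bar v}$. A function is $\mathcal C^{1+}$ if it has a locally Lipschitz continuous gradient. It is *lower-$\mathcal C^2$* if it is locally a maximum, over a compact index set, of $\mathcal C^2$ functions whose values and first two derivatives are jointly continuous in the point and the index.

**Definition 2.1.** *The function $f$ is prox-regular at $\bar x\in\operatorname{argmin}f$ for $0$, with respect to $\varepsilon>0$ and $r>0$, if*

$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2\tag{2.1}$$

*whenever $v\in\partial f(x)$ and the numbers $|x'-\bar x|$, $|x-\bar x|$, $|f(x)-f(\bar x)|$ and $|v|$ are all less than $\varepsilon$.*

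In [10] the inequality is required to be strict for $x'\ne x$, but we will not need that. From now on we fix $\lambda>0$ and, after a translation, take

$$\bar x=0,\qquad f\ge f(0)=0,\qquad q(x):=\frac1{2\lambda}|x|^2.$$

Let $u(z)=\inf_x\{g(x)+q(z-x)\}$ be the envelope of any proper function $g\ge0$. If the infimum for $z$ is attained at $p$, then using $p$ as a candidate for $z'$ gives

$$u(z')\le u(z)+\lambda^{-1}\langle z-p,z'-z\rangle+q(z'-z)\quad\text{for all }z'.\tag{2.2}$$

Equality holds at $z'=z$. If $u$ is differentiable at $z$, it follows that $p=z-\lambda\nabla u(z)$.

Prox-regularity enters the proof of the theorem only through the next lemma.

**Lemma 2.2.** *Let $f$ be as in Definition 2.1 and let $\lambda<1/r$. On some open ball $U$ centered at $0$, the mapping $P_\lambda$ is single-valued and $e_\lambda$ is differentiable, with $P_\lambda=I-\lambda\nabla e_\lambda$. Moreover $e_\lambda(0)=0$, $\nabla e_\lambda(0)=0$, and there is a constant $L$ such that $u=e_\lambda$ satisfies, for $z,z'\in U$,*

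$$\begin{aligned}|\nabla u(z')-\nabla u(z)|&\le L|z'-z|,\\ |u(z')-u(z)-\langle\nabla u(z),z'-z\rangle|&\le L|z'-z|^2.\end{aligned}\tag{2.3}$$

**Proof.** The set $P_\lambda(z)$ is nonempty because $f$ is l.s.c. and nonnegative. For $p\in P_\lambda(z)$ we have $v:=(z-p)/\lambda\in\partial f(p)$. Comparison with the candidate $0$ gives $f(p)+q(z-p)\le q(z)$, so

$$0\le f(p)\le q(z),\qquad |v|\le|z|/\lambda,\qquad |p|\le2|z|.$$

In particular $P_\lambda(0)=\{0\}$ and $e_\lambda(0)=0$. Choose $U$ so that these three bounds are less than $\varepsilon$ on $U$. Given two such triples $(z,p,v)$ and $(z',p',v')$ with $z,z'\in U$, add the two corresponding instances of (2.1). This yields $\langle v'-v,p'-p\rangle\ge-r|p'-p|^2$, or equivalently

$$\langle z'-z,p'-p\rangle\ge(1-\lambda r)|p'-p|^2.\tag{2.4}$$

Thus $p$, and with it $v$, is a single-valued, Lipschitz continuous function of $z\in U$. Applying (2.2) at $z$ and at $z'$, we get

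$$\langle v'-v,z'-z\rangle-q(z'-z)\le e_\lambda(z')-e_\lambda(z)-\langle v,z'-z\rangle\le q(z'-z).$$

Therefore $\nabla e_\lambda(z)=v$, and (2.3) holds. $\square$

## 3. Recovery of Epi-Limits

In general, convergence of envelopes for one value of $\lambda$ does not imply epi-convergence. On $\mathbb R$, the indicator of $\{-1,1\}$ has the same envelope as the function equal to $(1-x^2)/(2\lambda)$ on $[-1,1]$ and $\infty$ elsewhere, and a sequence could alternate between the two. That common envelope has a kink at $0$. The next lemma shows what is gained when the limit is differentiable.

**Lemma 3.1.** *Let $g_k:\mathbb R^n\to[0,\infty]$ be proper functions with envelopes $u_k$. Let $d:\mathbb R^n\to\mathbb R$ be differentiable, and put $Q:=I-\lambda\nabla d$. Assume for every $z$ that $u_k(z)\to d(z)$ and that the functions $g_k+q(z-\cdot)$ have minimizers $p_k\to Q(z)$. Then $g_k$ epi-converges to the proper function*

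$$h(x):=\sup_z\big\{d(z)-q(z-x)\big\}.\tag{3.1}$$

*Furthermore, for every $z$,*

$$d(z)=\min_x\big\{h(x)+q(z-x)\big\},\quad\text{with }Q(z)\text{ as the only minimizer.}\tag{3.2}$$

**Proof.** Note that $h\ge d\ge0$. If $x_k\to x$, the inequalities $g_k(x_k)\ge u_k(z)-q(z-x_k)$, valid for every $z$, give

$$\liminf_k g_k(x_k)\ge h(x).\tag{3.3}$$

The same holds along subsequences, so the outer limit of the sets $\operatorname{epi}g_k$ lies in $\operatorname{epi}h$.

For the minimizers $p_k$ associated with $z$, the values $g_k(p_k)=u_k(z)-q(z-p_k)$ converge to $d(z)-q(z-Q(z))$. This number is at most $h(Q(z))$ by (3.1), and at least $h(Q(z))$ by (3.3). Hence

$$\lim_k g_k(p_k)=h(Q(z))=d(z)-q\big(z-Q(z)\big).\tag{3.4}$$

So $h$ is proper. Together with (3.1) this proves (3.2), the uniqueness coming from (2.2). It also shows that the inner limit $E$ of the sets $\operatorname{epi}g_k$ contains every point of $\operatorname{epi}h$ of the form $(Q(z),\alpha)$. Since $E$ is closed, it remains to see that such points are dense in $\operatorname{epi}h$.

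Let $(x,\alpha)\in\operatorname{epi}h$ and $\delta>0$. The differentiable function

$$z\mapsto d(z)-(1+\delta)\,q(z-x)$$

is nonnegative at $x$ and bounded above by $\alpha-\delta q(z-x)$. It therefore attains its maximum at a point $z_\delta$, and $\delta q(z_\delta-x)\le\alpha$. In terms of $x_\delta:=Q(z_\delta)$, the vanishing of its gradient at $z_\delta$ reads

$$z_\delta-x_\delta=(1+\delta)(z_\delta-x),\qquad\text{that is,}\qquad x-x_\delta=\delta(z_\delta-x).$$

The second equation gives $q(x-x_\delta)\le\delta\alpha$, so $x_\delta\to x$ as $\delta\searrow0$. The first gives, through (3.4) and (3.1),

$$h(x_\delta)=d(z_\delta)-(1+\delta)^2q(z_\delta-x)\le h(x)\le\alpha.$$

Thus the points $(Q(z_\delta),\alpha)$ lie in $\operatorname{epi}h$ and converge to $(x,\alpha)$. $\square$

## 4. Second-Order Expansions

We can now prove the theorem of Poliquin and Rockafellar [10](Thm. 3.5).

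**Theorem 4.1.** *Let $f:\mathbb R^n\to(-\infty,\infty]$ be proper, l.s.c., and prox-regular at $\bar x\in\operatorname{argmin}f$ for $0$ with respect to $\varepsilon$ and $r$. For any $\lambda\in(0,1/r)$, each of these properties implies all the others:*

(a) *twice epi-differentiability of $f$ at $\bar x$ for $0$;*

(b) *twice epi-differentiability of $e_\lambda$ at $\bar x$ for $0$;*

(c) *existence of a second-order expansion of $e_\lambda$ at $\bar x$;*

(d) *existence of a first-order expansion of $\nabla e_\lambda$ at $\bar x$;*

(e) *proto-differentiability of $\nabla e_\lambda$ at $\bar x$;*

(f) *existence of a first-order expansion of $P_\lambda$ at $\bar x$;*

(g) *proto-differentiability of $P_\lambda$ at $\bar x$.*

*When they hold, the function*

$$d_\lambda(\xi):=\min_{\xi'}\Big\{\tfrac12f''_{\bar x,0}(\xi')+\frac1{2\lambda}|\xi'-\xi|^2\Big\}\tag{4.1}$$

*is $\mathcal C^{1+}$ and lower-$\mathcal C^2$, its gradient is globally Lipschitz continuous, and*

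$$\begin{aligned}e_\lambda(\bar x+t\xi)&=e_\lambda(\bar x)+t^2d_\lambda(\xi)+o(|t\xi|^2),\\ \nabla e_\lambda(\bar x+t\xi)&=t\nabla d_\lambda(\xi)+o(|t\xi|),\\ P_\lambda(\bar x+t\xi)&=\bar x+t\big[\xi-\lambda\nabla d_\lambda(\xi)\big]+o(|t\xi|).\end{aligned}\tag{4.2}$$

*In terms of $D:=\partial\big[\tfrac12f''_{\bar x,0}\big]$, one also has*

$$\nabla d_\lambda=\big[\lambda I+D^{-1}\big]^{-1}=\lambda^{-1}\big[I-(I+\lambda D)^{-1}\big].\tag{4.3}$$

The May 1995 text of [10] has $\partial[\frac12d_\lambda]$ on the left of (4.3). The factor $\frac12$ is a misprint: when $f$ is the indicator of $\{0\}$, one has $d_\lambda=q$, and all three terms in (4.3) equal $\lambda^{-1}I$.

**Proof.** With the normalization of Section 2, set

$$f_t(x):=t^{-2}f(tx),\qquad u_t(z):=t^{-2}e_\lambda(tz),\qquad Q_t(z):=t^{-1}P_\lambda(tz).$$

Then $2f_t$ and $2u_t$ are the quotients (1.2) for $f$ and $e_\lambda$, while $\nabla u_t$ and $Q_t$ are the quotients (1.3) for $\nabla e_\lambda$ and $P_\lambda$. A change of variables in (1.1) shows that $u_t$ and $Q_t$ are the envelope and proximal mapping of $f_t$, for the same $\lambda$. By Lemma 2.2, on the ball $t^{-1}U$ we have $Q_t=I-\lambda\nabla u_t$, and $u_t$ satisfies (2.3) with the same $L$. Also $u_t(0)=0$ and $\nabla u_t(0)=0$.

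*Cluster points.* Call a sequence $t_k\searrow0$ *good* if $u_{t_k}$ and $\nabla u_{t_k}$ converge uniformly on bounded sets. On any fixed ball, $u_t$ and $\nabla u_t$ are uniformly bounded and equi-Lipschitz for small $t$. By the Arzelà–Ascoli theorem, every sequence $t_k\searrow0$ therefore has a good subsequence.

Along a good sequence the inequalities (2.3) pass to the limit. Hence $d:=\lim u_{t_k}$ is differentiable with $\nabla d=\lim\nabla u_{t_k}$, and it satisfies (2.3) on all of $\mathbb R^n$. Lemma 3.1 applies to $g_k=f_{t_k}$, and with $h$ given by (3.1) we obtain

$$f_{t_k}\to h,\qquad u_{t_k}\to d,\qquad\nabla u_{t_k}\to\nabla d,\qquad Q_{t_k}\to Q=I-\lambda\nabla d.\tag{4.4}$$

The first limit is an epi-limit. The other three are uniform on bounded sets, so the second is also an epi-limit and the last two are also graphical limits. *Each of the four limits determines $d$:* the first by (3.2), and the last two because $d(0)=0$.

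*The equivalences.* We claim that each of (a)–(g) is equivalent to the condition

$$\text{all good sequences have the same limit }d.\tag{$*$}$$

Each of (a)–(g) asserts that one of the four families $f_t$, $u_t$, $\nabla u_t$, $Q_t$ converges as $t\searrow0$, in one of the senses just named. The corresponding limit in (4.4) is then the same for all good sequences, and $(*)$ follows.

Conversely, assume $(*)$. Every subsequence of a given sequence $t_k\searrow0$ has a further subsequence that is good with limit $d$, so the given sequence is itself good with limit $d$. Thus (4.4) holds along all sequences, with the same limits. This gives all of (a)–(g), with $\frac12f''_{\bar x,0}=h$. By (3.2), $d_\lambda=d$.

*The formulas.* By (2.3), $\nabla d$ is globally Lipschitz continuous, and on any closed ball $B$ we have the lower-$\mathcal C^2$ representation

$$d(x)=\max_{z\in B}\big\{d(z)+\langle\nabla d(z),x-z\rangle-L|x-z|^2\big\}.$$

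Since $u_t(sz)=s^2u_{st}(z)$ for $s>0$, the function $d$ is positively homogeneous of degree 2, and $\nabla d$ of degree 1. The expansions (4.2) then restate the uniform convergence of $u_\tau$, $\nabla u_\tau$ and $Q_\tau$ on the unit sphere as $\tau=|t\xi|\searrow0$.

Finally, (3.1) exhibits $h+q$ as a supremum of affine functions, so the function minimized in (3.2) is convex. Its minimizers are thus its stationary points:

$$x=Q(z)\iff\lambda^{-1}(z-x)\in D(x).$$

This says that $I-\lambda\nabla d=(I+\lambda D)^{-1}$. Written with $x=z-\lambda v$, it says that

$$v=\nabla d(z)\iff v\in D(z-\lambda v)\iff z\in\lambda v+D^{-1}(v).\tag{4.5}$$

Both formulas in (4.3) follow. $\square$

The subgradient characterization in [9](Thm. 6.1), in the case of a global minimizer, is now an easy consequence. Let $T$ be the *$f$-attentive $\varepsilon$-localization* of $\partial f$ at $(\bar x,0)$. Its graph consists of the pairs $(x,v)$ with $v\in\partial f(x)$ for which $|x-\bar x|$, $|f(x)-f(\bar x)|$ and $|v|$ are less than $\varepsilon$.

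**Corollary 4.2.** *Under the hypothesis of Theorem 4.1, properties* (a)–(g) *hold if and only if $T$ is proto-differentiable at $\bar x$ for $0$. In that case $T'_{\bar x,0}=\partial\big[\tfrac12f''_{\bar x,0}\big]$.*

**Proof.** For $z\in U$, the proof of Lemma 2.2 shows that $(P_\lambda(z),\nabla e_\lambda(z))\in\operatorname{gph}T$. This is the only pair $(x,v)\in\operatorname{gph}T$ with $x+\lambda v=z$, because the derivation of (2.4) applies to any two pairs in $\operatorname{gph}T$. Near the origin, then, $\operatorname{gph}T$ is the image of $\operatorname{gph}\nabla e_\lambda$ under the invertible linear map $A(z,v)=(z-\lambda v,v)$. Hence the sets $t^{-1}\operatorname{gph}T$ converge as $t\searrow0$ if and only if the sets $t^{-1}\operatorname{gph}\nabla e_\lambda$ do, which is (e). Their limit is $A(\operatorname{gph}\nabla d)$, and this equals $\operatorname{gph}D$ by (4.5). $\square$
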